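# A Sharp Berry–Esseen Theorem for Differentially Private Query Answering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numerical query is usually made private by adding noise to its answer. Dong, Su and Zhang proved that in high dimensions, symmetric log-concave noise satisfying two technical conditions gives asymptotically the privacy of Gaussian noise in most directions. We determine the rate of this convergence, assuming only finite Fisher information. Up to constant factors and an additive $1/n$, the mean area between the ROC function and its Gaussian limit equals the sum of two thin-shell variances divided by the dimension $n$. One belongs to the score, the other to the Fourier transform of the root density. The same rate holds in the uniform norm up to a subpolynomial factor. For densities proportional to $e^{-\|x\|_p^\alpha}$ we find a transition: the rate is $n^{1/2-p}$ for $1/2<p<3/2$, it is $(\log n)/n$ at $p=3/2$, and it is $O(1/n)$ beyond.

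## 1 Introduction

The basic way to answer a query $f$ with values in $\mathbb R^n$ under differential privacy [DMNS06] is to release
$$M(D)=f(D)+tX$$
for a noise vector $X$. Privacy then depends on how hard it is to tell $X$ from its translates. This is recorded by the ROC function $T[X,X+\mu v]$, where $v$ is a unit vector. For standard Gaussian noise it is the function $G_\mu$ that defines Gaussian differential privacy (GDP) [DRS22].

Dong, Su and Zhang [DSZ21, Theorem 3.1] found a central limit theorem in this setting. Their noise has an even log-concave density $e^{-\varphi}$ with identity Fisher information. They assume (D1) that the centered log-likelihood ratio is close in law to its linearization, and (D2) that the length of the score $S=\nabla\varphi(X)$ concentrates. They conclude that the ROC function is within $o(1)$ of the Gaussian one outside an $o(1)$ fraction of directions. No rate is given, although their simulations show a close fit at $n=30$. Two questions arise.

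- **(Q1)** Which features of the noise determine the distance to GDP?
- **(Q2)** How large is that distance for standard noise distributions?

The answer to (Q1) involves a second random vector. Let $\Xi/2$ have density $|\hat\psi|^2$, where $\psi$ is the square root of the density of $X$. Write $\mathbb E_v$ for the average over the unit sphere.

**Theorem 1.1** (Informal version of Theorem 3.1). *For every noise with identity Fisher information,*
$$\frac1n+\mathbb E_v\big\|T[X,X+\mu v]-G_\mu\big\|_{L^1[0,1]}\ \asymp\ \frac{1+\operatorname{Var}|S|+\operatorname{Var}|\Xi|}{n},$$
*with constants depending only on $\mu$.*

Log-concavity, symmetry, independence, (D1) and (D2) are not assumed. Since the estimate is two-sided, (Q2) reduces to computing two variances. We do so for norm powers, the main example of [DSZ21], including those that are not log-concave.

**Theorem 1.2.** *Fix $p>1/2$ and $\alpha,\mu>0$. Take noise with density proportional to $e^{-\|x\|_p^\alpha}$, rescaled to have identity Fisher information. As $n\to\infty$,*
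$$\mathbb E_v\big\|T[X,X+\mu v]-G_\mu\big\|_1=\begin{cases}\Theta(n^{1/2-p}),&1/2<p<3/2,\\ \Theta(n^{-1}\log n),&p=3/2,\\ O(n^{-1}),&p>3/2.\end{cases}$$
*The same estimates hold for the uniform norm up to a factor $n^{o(1)}$.*

As in [DSZ21], these results concern typical directions. They are not worst-case privacy guarantees.

**Related work.** For independent coordinates, the privacy loss is an independent sum. The Berry–Esseen theorem for composition [DRS22] then applies, with an error term of order at best $n^{-1/2}$, and so do Edgeworth refinements under further assumptions [ZDLS20]. Wei, Bienstock and Polychroniadou [WBP26] treat arbitrary additive noise. They show that for small $\delta$ it cannot asymptotically beat Gaussian noise of the same mean squared error in its worst direction. That comparison is one-sided and has no rate.

| Reference | Noise | Conclusion |
|---|---|---|
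| [DSZ21] | even, log-concave, (D1), (D2) | error $o(1)$ |
| [DRS22], [ZDLS20] | independent coordinates | upper bounds, expansions |
| [WBP26] | any, with given second moment | asymptotic lower bound on $\delta$ |
| This work | any, with identity Fisher information | matching bounds on the error |

For *linear* projections in typical directions, Klartag and Sodin [KS12] obtained the rate $1/n$ for independent coordinates. Bobkov, Chistyakov and Götze [BCG20] obtained $(\log n)/n$ under a second order correlation condition. We use the same kind of cancellation on the sphere. However, the likelihood ratio is nonlinear, and we must derive the correlation bounds from the two variances alone.

## 2 ROC Functions and the Fourier Transform

Throughout, $X$ has density $\psi^2$, where $\psi\ge0$ belongs to $H^1(\mathbb R^n)$. This is what we mean by finite Fisher information. The Fourier transform is unitary, with kernel $(2\pi)^{-n/2}e^{-i\xi\cdot x}$. The score is $S=-2\nabla\psi(X)/\psi(X)$. By Plancherel's theorem, as in Stam [S59], the Fisher information is
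$$\mathcal I=\mathbb E\,SS^T=\mathbb E\,\Xi\Xi^T.$$
We write $Z$ for a standard normal variable, $\Phi$ for its CDF, and $|\cdot|$ for the Euclidean norm of a vector or tensor. Unless stated otherwise, constants depend only on $\mu$.

**ROC function.** $T[P,Q](a)$ is the least type II error of a test of $P$ against $Q$ at level $a$. Let $L$ be the ratio of the density of $Q$ to that of $P$, viewed as a random variable under $P$. By the Neyman–Pearson lemma,
$$T(a)=\sup_{\lambda>0}\,(1-\delta(\lambda)-\lambda a),\qquad \delta(\lambda):=\sup_{0\le\phi\le1}(\mathbb E_Q\phi-\lambda\mathbb E_P\phi)=1-\mathbb E\min(L,\lambda).\tag{1}$$

**Hellinger transform.** Put $F(t)=P(L>t)$ and $\chi(\tau)=\mathbb EL^{(1+i\tau)/2}$. Such transforms are classical, and are used for privacy accounting in [ZDW22]. A subscript $0$ refers to $G_\mu=T[N(0,1),N(\mu,1)]$. Thus $L_0=e^{\mu Z-\mu^2/2}$ and $\chi_0(\tau)=e^{-\mu^2(1+\tau^2)/8}$. Let $\nu$ be the standard Cauchy law.

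**Lemma 2.1.** *We have $N^2:=\int_0^\infty(F-F_0)^2dt=\int|\chi-\chi_0|^2d\nu$, and*
$$\int_0^1(T-G_\mu)=\int\chi_0\operatorname{Re}(\chi-\chi_0)\,d\nu+\tfrac12N^2.$$

*Proof.* If $q$ is the decreasing rearrangement of $L$, then $T(a)=\int_a^1q$. Hence $\int_0^1T=\frac12\int_0^\infty F^2$, and
$$\int(T-G_\mu)=\int F_0(F-F_0)+\tfrac12N^2.$$
For independent $A,B\ge0$, we have $\int_0^\infty\mathbb P(A>t)\mathbb P(B>t)dt=\mathbb E\min(A,B)$. Both claims now follow from
$$\min(x,y)=\sqrt{xy}\,e^{-|\log(x/y)|/2}=\int x^{(1+i\tau)/2}y^{(1-i\tau)/2}d\nu(\tau).\qquad\square$$

The identity for $N$ remains valid when $P$ is any finite measure.

## 3 Berry–Esseen Theorem

We state the normalized case first. Assume $\mathcal I=I_n$, and put
$$T_v=T[X,X+\mu v],\qquad \rho^2=\frac{1+\mathbb E(|S|-\sqrt n)^2+\mathbb E(|\Xi|-\sqrt n)^2}{n}\le5.$$
Each expectation lies between the corresponding variance in Theorem 1.1 and twice that variance.

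**Theorem 3.1.** *For each $\mu>0$ there are $c,C>0$ such that, for every $n$ and every noise with $\mathcal I=I_n$:*

*(a)* $\ \mathbb E_v\|T_v-G_\mu\|_1\le C\rho^2$;

*(b)* $\ \mathbb E_v\int_0^1(T_v-G_\mu)\ge c\rho^2-C/n$;

*(c)* $\ \mathbb E_v\|T_v-G_\mu\|_\infty\le C\rho^2e^{C\sqrt{\log(3/\rho)}}$.

**Remark 1.** Part (b) bounds both norms from below. It also identifies the sign of the error: when $n\rho^2$ is large, the ROC function lies above its Gaussian approximation on average. The term $C/n$ is necessary, since Gaussian noise has no error.

**Remark 2.** By (b), every sequence covered by the theorem of [DSZ21] has $\rho\to0$. So no case is lost by replacing (D1) and (D2) with $\rho$. The vector $\Xi$ cannot be omitted: for independent Laplace coordinates $|S|$ is constant, yet the error has order $n^{-1/2}$.

For general $\mathcal I$, consider $M(D)=f(D)+\mu^{-1}\mathcal I^{1/2}X$, where $f$ has $\ell_2$-sensitivity $1$. Compute $\rho$ from $\mathcal I^{1/2}X$.

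**Corollary 3.2.** *For $\beta\in(0,1)$, let $c_n=C\beta^{-1}\rho^2e^{C\sqrt{\log(3/\rho)}}$. There is a set $E_n\subseteq S^{n-1}$ of measure at least $1-\beta$ such that*
$$T[M(D),M(D')]\ge G_\mu-c_n$$
*for all neighbors $D,D'$ for which $f(D')-f(D)$ has direction in $E_n$. If this difference also has length $1$, then $\|T[M(D),M(D')]-G_\mu\|_\infty\le c_n$.*

The next three lemmas evaluate $\rho$. In each, $\mathcal I=I_n$.

**Lemma 3.3.** *If $X$ has i.i.d. coordinates, then, with absolute constants,*
$$\rho^2\asymp\mathbb E\big[S_1^2\min(1,S_1^2/n)\big]+\mathbb E\big[\Xi_1^2\min(1,\Xi_1^2/n)\big].$$

In particular, the error has exact order $1/n$ for any fixed marginal whose $\mathbb ES_1^4+\mathbb E\Xi_1^4$ is finite and sufficiently large.

**Lemma 3.4.** *For the noise of Theorem 1.2, $\rho^2$ has order $n^{1/2-p}$, $n^{-1}\log n$ or $n^{-1}$ according as $p<3/2$, $p=3/2$ or $p>3/2$. The constants depend on $p$ and $\alpha$.*

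Together with Theorem 3.1, this proves Theorem 1.2. The rate $1/n$ also holds for a large class with no symmetry at all.

**Lemma 3.5.** *If $X$ has density $e^{-\varphi}$, with $\varphi$ smooth and $aI_n\preceq\nabla^2\varphi\preceq bI_n$ for some $a>0$, then $\rho^2\lesssim b^2/(an)$.*

## 4 Privacy Guarantees via the Score

One side of Theorem 3.1 has an explicit $(\varepsilon,\delta)$ form. Put
$$W=v\cdot S,\qquad \zeta(v,c)=\mathbb E(W-c)_+-\mathbb E(Z-c)_+,\qquad \zeta(v)=\sup_c|\zeta(v,c)|.$$

**Theorem 4.1.** *We have $\mathbb E_v\zeta(v)\le C\rho^2$ with an absolute constant. For all $v$, $\mu>0$, $\varepsilon\ge0$ and Borel sets $B$,*
$$\mathbb P(X+\mu v\in B)\le e^\varepsilon\mathbb P(X\in B)+\delta_0(e^\varepsilon)+\mu e^\varepsilon\zeta(v),\qquad \int_0^1(G_\mu-T_v)_+\le\mu\zeta(v).$$

*Proof.* The bound on $\mathbb E_v\zeta$ is proved in Appendix B.1. For the rest we differentiate along the shift, as in the differential method for randomized smoothing of Yang et al. [Y+20].

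Fix a test $\phi$ and $c\in\mathbb R$. Set $A(t)=\mathbb E\phi(X+tv)$ and $A_0(t)=\Phi(t-c)$. Since $\psi^2\in W^{1,1}$, we have $A'(t)=\mathbb E[W\phi(X+tv)]$. Also $A_0'=(c-t)A_0+\mathbb E(Z-c+t)_+$. Hence
$$(A-A_0)'=(c-t)(A-A_0)+\zeta(v,c-t)-d(t),$$
where
$$d(t)=\mathbb E\big[(W-c+t)_+-(W-c+t)\phi(X+tv)\big]\ge0.$$
Let $\lambda=e^{\mu c-\mu^2/2}$, so that $A_0(\mu)-\lambda A_0(0)=\delta_0(\lambda)$. Solving the equation gives
$$A(\mu)-\lambda A(0)-\delta_0(\lambda)=\int_0^\mu e^{(\mu-t)c-(\mu^2-t^2)/2}\big(\zeta(v,c-t)-d(t)\big)dt.\tag{2}$$
The exponent is convex in $t$, so the weight is at most $\max(1,\lambda)$. This proves the first inequality.

For the second, take the optimal test at level $a=\Phi(-c)$. The left side of (2) becomes $G_\mu(a)-T_v(a)$. When $a$ is uniform, $c$ is standard normal, and the mean of the weight is $e^{-t(\mu-t)}\le1$. $\square$

## 5 Conclusions and Future Work

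Two thin-shell variances determine, down to order $1/n$, how far a noise-addition mechanism is from GDP in a typical direction. The answer is sharp up to constants for the area between ROC functions. For the uniform norm we do not know whether the subpolynomial factor in Theorem 3.1(c) can be removed. Noise with infinite Fisher information, such as uniform noise on a convex body, needs a different normalization and is not treated here.

## Appendices Overview

Appendix A contains the tools. The main one says that a positive approximate eigenfunction of the Laplacian has a small logarithmic Hessian. This takes the place of (D1). Appendix B proves Theorem 3.1 and Corollary 3.2, and completes Theorem 4.1. Appendix C treats the examples.

In Appendices A and B we replace $X$ by $\sqrt nX/2$ and put $V=\sqrt n\,v$. The shift $tv$ becomes $tV/2$. Writing $\|\cdot\|$ for the norm of $L^2(\mathbb R^n)$, we now have
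$$\|\psi\|=\|\nabla\psi\|=1,\qquad\int\nabla\psi\otimes\nabla\psi=I_n/n.$$
Let $s=\nabla\psi/\psi$, with $s=0$ where $\psi=0$, and let $Y$ have density $|\hat\psi|^2$. Then $W=-V\cdot s(X)$ and
$$\rho^2=\theta+\gamma+1/n,\qquad \theta=\big\||\nabla\psi|-\psi\big\|^2,\qquad\gamma=\mathbb E(|Y|-1)^2.$$
By adjusting constants we may assume $n\ge10$. In the upper bounds we may also assume that $\rho$ is small.

## A Auxiliary Lemmas

We use two elementary facts. First, the density $g_n(y)\propto(1-y^2/n)_+^{(n-3)/2}$ of $V_1$ differs from the normal density by $O(e^{-cy^2}/n)$. In particular,
$$\mathbb E_ve^{i\xi\cdot V}=e^{-|\xi|^2/2}+O(1/n)\quad\text{uniformly in }\xi.\tag{3}$$
Second, if $R\ge0$, $\mathbb ER^2=1$ and $a>0$, then
$$c(a)\,\mathbb E(R-1)^2\le\mathbb Ee^{-aR^2}-e^{-a}\le C(1+a^2)\,\mathbb E(R-1)^2,\tag{4}$$
where $c(a)>0$ is bounded below on compact subsets of $(0,\infty)$. To see this, subtract from $x\mapsto e^{-ax}$ its tangent at $1$.

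### A.1 Regularizing the root density

Let $\tilde\psi=2(1-\Delta)^{-1}\psi\in H^3$. The resolvent kernel is positive, so $\tilde\psi$ is bounded away from zero on compact sets. By Plancherel's theorem,
$$\|\psi-\tilde\psi\|_{H^1}^2=\mathbb E\frac{(|Y|^2-1)^2}{|Y|^2+1}\in[\gamma,2\gamma].\tag{5}$$
Write $\tilde{\mathbb E}g=\int g\tilde\psi^2$. This measure has mass at most $4$, and its mass is $1+O(\rho)$. Define
$$z=\frac{\psi}{\tilde\psi},\qquad\tilde s=\nabla\log\tilde\psi,\qquad h=\nabla\tilde s,\qquad w=|\tilde s|^2-1,$$
$$r=\frac{\Delta\tilde\psi+\tilde\psi}{\tilde\psi}=\operatorname{tr}h+w+2=2(1-z).$$
Put $\tilde\theta=\tilde{\mathbb E}(|\tilde s|-1)^2$. By (5), $|\tilde\theta^{1/2}-\theta^{1/2}|\lesssim\gamma^{1/2}$. Pointwise,
$$(|\tilde s|-1)^2\le w\min(w,1)\le6(|\tilde s|-1)^2.\tag{6}$$

**Lemma A.1.** $\ \tilde{\mathbb E}(r^2+w^2+|h|^2)\lesssim\rho^2$ *and* $|\tilde{\mathbb E}w|\lesssim\gamma$.

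The proof is a Bochner-type integration by parts, related to the inequality $\int|\nabla\psi|^4/\psi^2\lesssim\int|\nabla^2\psi|^2$ of [LV95].

*Proof.* Let $\kappa^2=\tilde{\mathbb E}r^2$, $\sigma^2=\tilde{\mathbb E}w^2$ and $\eta^2=\tilde{\mathbb E}|h|^2$. By (5), $\kappa^2\le8\gamma$. We claim that
$$\sigma+\eta\lesssim\tilde\theta^{1/2}+\kappa.\tag{7}$$

It suffices to prove (7) with $e^{t\Delta}\tilde\psi$ in place of $\tilde\psi$, keeping the definition $r=\operatorname{tr}h+w+2$. Indeed, these functions converge to $\tilde\psi$ in $H^2$ as $t\to0$, and Fatou's lemma applies along a subsequence. By Jensen's inequality, $|\nabla^ke^{t\Delta}\tilde\psi|^m/(e^{t\Delta}\tilde\psi)^{m-1}$ is bounded by the convolution of $\tilde\psi$ with an integrable kernel. So after this replacement all derivatives of the logarithm have all moments, which justifies the integrations by parts below.

The operator $\mathcal L=\Delta+2\tilde s\cdot\nabla$ is symmetric under $\tilde{\mathbb E}$. Direct differentiation gives $\mathcal L\log\tilde\psi=r+w$ and $\mathcal L\tilde s=\nabla r$. Therefore
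$$\eta^2=-\tilde{\mathbb E}[\tilde s\cdot\nabla r]=\tilde{\mathbb E}[r(r+w)]\le\kappa(\kappa+\sigma).$$
Next, $\nabla w=2h\tilde s$, and $|\tilde s|^2\le2w$ where $w>1$. Hence
$$\tilde{\mathbb E}[(w-1)_+(r+w)]=-2\tilde{\mathbb E}[1_{w>1}\,\tilde s^Th\tilde s]\le4\eta\sigma.$$
Since $w^2=w\min(w,1)+w(w-1)_+$, (6) yields
$$\sigma^2\le6\tilde\theta+(4\eta+\kappa)\sigma\le6\tilde\theta+5\kappa\sigma+4\kappa^{1/2}\sigma^{3/2}.$$
Young's inequality gives (7).

Finally, because $\mathbb E|Y|^2=1$,
$$\tilde{\mathbb E}w=\mathbb E\Big[(|Y|^2-1)\Big(\frac4{(1+|Y|^2)^2}-1\Big)\Big].$$
Its modulus is at most three times the expectation in (5). $\square$

### A.2 Complex powers

Let $\psi_\tau=\psi^{1+i\tau}$ and $\tilde\psi_\tau=\tilde\psi^{1+i\tau}$, with powers of $0$ set to $0$. The chain rule gives $\nabla\psi_\tau=(1+i\tau)\psi^{i\tau}\nabla\psi$. By Lemma A.1, $\tilde\psi_\tau\in H^2$, and
$$(\Delta+1+\tau^2)\tilde\psi_\tau=(1+i\tau)(r+i\tau w)\tilde\psi_\tau.\tag{8}$$
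Let $\sqrt{1+\tau^2}\,Y_\tau$ have density $|\widehat{\psi_\tau}|^2$, and put $\gamma_\tau=\mathbb E(|Y_\tau|-1)^2$. Then $\mathbb E|Y_\tau|^2=1$. The Hellinger transform of $T_v$ is
$$\chi(\tau)=\int\psi_\tau(x-\mu V/2)\overline{\psi_\tau(x)}\,dx=\mathbb E\exp\Big(-\tfrac{i\mu}2\sqrt{1+\tau^2}\,Y_\tau\cdot V\Big).\tag{9}$$
Thus the nonlinear likelihood ratio is described by linear projections of the vectors $Y_\tau$.

**Lemma A.2.** *For all real $\tau$,*
$$\|\psi_\tau-\tilde\psi_\tau\|^2+\frac{\|\nabla\psi_\tau-\nabla\tilde\psi_\tau\|^2}{1+\tau^2}\lesssim(1+\tau^2)\gamma^{1/2}\rho,\qquad\gamma_\tau\lesssim(1+\tau^2)\rho^2.$$

*Proof.* The map $x\mapsto x^{1+i\tau}$ is $\sqrt{1+\tau^2}$-Lipschitz on $[0,\infty)$. With (5), this bounds the first term. It also gives $|z^{i\tau}-1|\le\min(2,(2+|\tau|)|z-1|)$. Now
$$\frac{\nabla\psi_\tau-\nabla\tilde\psi_\tau}{1+i\tau}=\psi^{i\tau}(\nabla\psi-\nabla\tilde\psi)+(z^{i\tau}-1)\tilde s\,\tilde\psi_\tau,$$
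and Lemma A.1 gives
$$\tilde{\mathbb E}\big[|z^{i\tau}-1|^2(1+w)\big]\lesssim(1+\tau^2)\gamma+(1+|\tau|)\gamma^{1/2}\rho.$$
This proves the first claim.

For the second, apply the Fourier multiplier $|\xi|/\sqrt{1+\tau^2}-1$ to $\psi_\tau-\tilde\psi_\tau$ and to $\tilde\psi_\tau$. The first claim controls the former. The latter has norm $O(\rho)$ by (8), since $|x-1|\le|x^2-1|$ for $x\ge0$. $\square$

### A.3 Averages over the sphere

For a tensor-valued function $B$ on a measure space, put $[B]=\sup\{|\int\omega B|:\|\omega\|_{L^2}\le1\}$. For a real vector, $[B]^2$ is the operator norm of $\int B\otimes B$. Applying the definition to each entry of $A$ gives
$$\Big|\int A\otimes B\Big|\le\|A\|_{L^2}\,[B].\tag{10}$$

**Lemma A.3.** *Let $\xi=Ru$ be a random vector with $R\ge0$, $|u|=1$ and $[u]\lesssim\rho$. Let $k:\mathbb R\to\mathbb C$ be Borel.*

*(i) If $|k|\le1$, then $\operatorname{Var}_v\mathbb E[\omega k(\xi\cdot V)]\lesssim\rho^2\,\mathbb E\omega^2$ for every random weight $\omega\ge0$ not depending on $v$.*

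*(ii) If $|k(y)|\le1+y^2$ and $\mathbb E(R-1)^2+|\mathbb ER^2-1|\lesssim\rho^2$, then $|\mathbb E_v\mathbb Ek(\xi\cdot V)-\mathbb Ek(Z)|\lesssim\rho^2$.*

*(iii) If, in addition to the hypotheses of (ii),*
$$|\mathbb Eu|+|\mathbb Eu^{\otimes2}-I_n/n|+|\mathbb Eu^{\otimes3}|+|\mathbb Eu^{\otimes4}|\lesssim\rho^2,\tag{11}$$
*then $\mathbb E_v|\mathbb Ek(\xi\cdot V)-\mathbb Ek(Z)|\lesssim\rho^2$.*

*Proof.* Let $Q_j$ be the orthonormal polynomials of $g_n$, and put $c_j(R)=\int k(Ry)Q_j(y)g_n(y)dy$. Primes denote independent copies. The Funk–Hecke formula [M66] gives
$$\operatorname{Var}_v\mathbb E[\omega k(\xi\cdot V)]=\sum_{j\ge1}\mathbb E\big[\omega\omega'c_j(R)\overline{c_j(R')}P_j(u\cdot u')\big],\tag{12}$$
where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. Laplace's representation [M66] reads $P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,y_1)^j$, with $y$ uniform on $S^{n-2}$. Consequently
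$$|P_j(t)|\lesssim t^2+n^{-1}\quad(j\ge2),\qquad|P_j(t)|\lesssim t^4+n^{-2}\quad(j\ge4).$$

(i) Here $\sum_j|c_j|^2\le1$. So (12) is at most a constant times
$$|\mathbb E\,\omega c_1(R)u|^2+|\mathbb E\,\omega u^{\otimes2}|^2+(\mathbb E\omega)^2/n.$$
Apply (10).

(ii) Write $c_j(R)=R^{-1}\int k(y)(Q_jg_n)(y/R)dy$. For $j\le3$ and $n\ge10$, the function $Q_jg_n$ and its first two derivatives are $O(e^{-cy^2})$, uniformly in $n$. So $c_j$ and its first two derivatives are bounded on $[1/2,2]$. Also $|c_0(R)|\le1+R^2$. Hence
$$c_0(R)=c_0(1)+c_0'(1)(R-1)+O((R-1)^2)\quad\text{for all }R\ge0.$$
Take expectations, using $2(R-1)=(R^2-1)-(R-1)^2$ and $c_0(1)=\mathbb Ek(Z)+O(1/n)$.

(iii) Replace $R$ by $1$ when $R\notin[1/2,2]$. This changes $\mathbb Ek(\xi\cdot V)$ by $O(\mathbb E(R-1)^2)$ in $L^1(dv)$. By (ii), it remains to bound (12), with $\omega=1$, by $O(\rho^4)$.

Now $\sum_j|c_j|^2\lesssim1$, so the terms $j\ge4$ contribute $O(|\mathbb Eu^{\otimes4}|^2+n^{-2})$. For $j=1,2,3$, let $H_j(u)$ be the orthogonal projection of $u^{\otimes j}$ onto the traceless symmetric tensors. Then $P_j(u\cdot u')=a_j\langle H_j(u),H_j(u')\rangle$, with $a_j=1,\frac n{n-1},\frac{n+2}{n-1}$ respectively. The $j$th term is therefore $a_j|\mathbb Ec_j(R)H_j(u)|^2$. By (10) and (11),
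$$|\mathbb Ec_j(R)H_j(u)|\lesssim|\mathbb EH_j(u)|+\big(\mathbb E|c_j(R)-c_j(1)|^2\big)^{1/2}[u]\lesssim\rho^2.\qquad\square$$

## B Proofs of Theorems 3.1 and 4.1

Let $u=s/|s|$, taking a fixed unit vector where $s=0$. Then $\|\psi u-\nabla\psi\|^2=\theta$ and $[\nabla\psi]=n^{-1/2}$. By (5), the four functions $\psi u$, $\tilde\psi u$, $\nabla\psi$, $\nabla\tilde\psi$ are within $O(\rho)$ of one another in $L^2$. Hence each has $[\,\cdot\,]\lesssim\rho$.

Let $\Omega=\{1/2\le z\le2\}$. Outside $\Omega$ we have $\psi+\tilde\psi\le3|\psi-\tilde\psi|$, so $\mathbb P(X\notin\Omega)\lesssim\rho^2$.

### B.1 The bound on $\zeta$

We verify (11) for $u(X)$. Since $\int\psi\nabla\psi=0$,
$$\mathbb Eu=\int(\psi-|\nabla\psi|)\,\psi u,\qquad\mathbb Eu^{\otimes2}-\frac{I_n}n=\int(\psi u-\nabla\psi)\otimes\psi u+\int\nabla\psi\otimes(\psi u-\nabla\psi).$$
Both are $O(\rho^2)$ by (10).

Let $m\in\{2,3\}$, and let $b=\tilde s/\max(1,|\tilde s|)$ be the projection of $\tilde s$ onto the unit ball. Then $|\nabla b|\le|h|$, $|b-u|\le|\tilde s-u|$ and $[\tilde\psi b]\le[\nabla\tilde\psi]$. It follows that $\|\psi u^{\otimes m}-\tilde\psi b^{\otimes m}\|\lesssim\rho$. Also $[\psi u^{\otimes m}]\le[\psi u]$ by (10). Replacing one factor at a time gives
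$$\mathbb Eu^{\otimes(m+1)}=\int\psi u\otimes\psi u^{\otimes m}=\int\nabla\tilde\psi\otimes\tilde\psi b^{\otimes m}+O(\rho^2).$$
The last integral equals $-\frac12\int\tilde\psi^2\nabla(b^{\otimes m})$. Up to a permutation of indices, each of the $m$ terms from the product rule is
$$\int(\tilde\psi\,\nabla b\otimes b^{\otimes(m-2)})\otimes\tilde\psi b.$$
This is $O(\rho^2)$ by (10) and Lemma A.1, which proves (11).

Since $\mathbb EW=0$ and $|x|=\pi^{-1}\int_{\mathbb R}(1-\cos tx)t^{-2}dt$,
$$\zeta(v)\le\frac1{2\pi}\int_{\mathbb R}\big|\mathbb Ee^{itW}-e^{-t^2/2}\big|\frac{dt}{t^2}.$$
Apply Lemma A.3(iii) to $\xi=-s(X)$. Use $k(y)=e^{ity}$ for $|t|>1$ and $k(y)=(e^{ity}-1-ity)/t^2$ for $|t|\le1$. This gives $\mathbb E_v\zeta\lesssim\rho^2$ and completes Theorem 4.1. $\square$

### B.2 Proof of Theorem 3.1(a)

We have $\|T_v-G_\mu\|_1=\int(T_v-G_\mu)+2\int(G_\mu-T_v)_+$, and Theorem 4.1 controls the last term. By (9) and (3),
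$$\mathbb E_v\chi(\tau)-\chi_0(\tau)=\mathbb Ee^{-a_\tau|Y_\tau|^2}-e^{-a_\tau}+O(1/n),\qquad a_\tau=\mu^2(1+\tau^2)/8.\tag{13}$$
By (4) and Lemma A.2, the integral of (13) against $\chi_0\,d\nu$ is $O(\rho^2)$. In view of Lemma 2.1, it remains to prove $\mathbb E_vN^2\lesssim\rho^2$.

**Step 1: the regularized density.** Define $\tilde L,\tilde F,\tilde\chi,\tilde N$ using $\tilde\psi^2$ in place of $\psi^2$. Let $\sqrt{1+\tau^2}\,\xi$ have density $|\widehat{\tilde\psi_\tau}|^2/\|\tilde\psi\|^2$. By (8) and Lemma A.1, uniformly in $\tau$,
$$\mathbb E(|\xi|^2-1)^2\lesssim\rho^2,\qquad\big|\mathbb E|\xi|^2-1\big|=\frac{|\tilde{\mathbb E}w|}{\|\tilde\psi\|^2}\lesssim\rho^2,\qquad[\xi]=\frac{[\nabla\tilde\psi]}{\|\tilde\psi\|}\lesssim\rho.$$
Thus $[\xi/|\xi|]\lesssim\rho$ as well. Formula (9) holds for $\tilde\chi$ with $\xi$ in place of $Y_\tau$ and a prefactor $\|\tilde\psi\|^2=1+O(\rho)$. Parts (i) and (ii) of Lemma A.3 give $\mathbb E_v|\tilde\chi-\chi_0|^2\lesssim\rho^2$ uniformly in $\tau$. Hence $\mathbb E_v\tilde N^2\lesssim\rho^2$.

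**Step 2: stability of $N$.** For a random variable $A\ge0$, let $N(A)=\|\mathbb P(A>\cdot)-F_0\|_{L^2(0,\infty)}$. We claim that if $\mathbb EA,\mathbb EB\le16$, then
$$|N(A)-N(B)|^2\lesssim\mathbb E\big(\operatorname{arsinh}\sqrt A-\operatorname{arsinh}\sqrt B\big)^2.\tag{14}$$
Let $q_A(a)\le16/a$ be the decreasing rearrangement of $A$, and let $q_0=F_0^{-1}$. Integrating $|a-F_0(t)|$ over the region between the two survival functions gives
$$\tfrac12N(A)^2=\int_0^1\Lambda_a(q_A(a))\,da,\qquad\Lambda_a(x)=\int_{q_0(a)}^x(a-F_0(t))\,dt.$$

Fix $0<x\le16/a$ and put $y=a-F_0(x)=\Lambda_a'(x)$. Then $(1+x)|y|\le17$. The lognormal density satisfies $|F_0'(t)|\lesssim1/(t(1+t))$. So for a small constant $c$, we have $|F_0(t)-F_0(x)|\le|y|/2$ whenever $|t-x|\le cx(1+x)|y|$. Half of this interval lies between $q_0(a)$ and $x$. Hence $\Lambda_a(x)\gtrsim x(1+x)y^2$, that is,
$$\big|(\sqrt{\Lambda_a})'(x)\big|\lesssim(x(1+x))^{-1/2}=2(\operatorname{arsinh}\sqrt x)'.$$
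Now (14) follows from the triangle inequality in $L^2(0,1)$ and the fact that rearrangement contracts $L^2$ distances.

**Step 3: comparison.** Under the law of $X$, take $A=L1_\Omega$ and $B=\tilde L1_\Omega$. Then $\mathbb EA\le1$ and $\mathbb EB\le4\|\tilde\psi\|^2\le16$. On $\Omega$,
$$\big|\operatorname{arsinh}\sqrt L-\operatorname{arsinh}\sqrt{\tilde L}\big|\le\frac{|\psi-\tilde\psi|(x-\mu V/2)}{\psi(x)}+|\log z|,$$
because $\operatorname{arsinh}y$ is 1-Lipschitz both in $y$ and in $\log y$. So $|N(A)-N(B)|\lesssim\rho$ by (14) and (5). Next,
$$|N-N(A)|^2\le\int_0^\infty\mathbb P(L>t,\ \Omega^c)^2dt\le\mathbb P(\Omega^c)\,\mathbb EL\lesssim\rho^2.$$
Finally, $|1-z^21_\Omega|\le3|1-z|$. By Cauchy–Schwarz, $|\tilde F(t)-\mathbb P(B>t)|^2\lesssim\rho^2\tilde F(t)$. Since $\int\tilde F\le4$, we get $|\tilde N-N(B)|\lesssim\rho$.

Thus $N\le\tilde N+O(\rho)$ for every $v$, and Step 1 finishes the proof. $\square$

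### B.3 Proof of Theorem 3.1(b)

Let $\bar\gamma=\int_0^1\gamma_\tau d\tau$. Lemma 2.1, (13) and (4) give
$$\mathbb E_v\int_0^1(T_v-G_\mu)\ge c\bar\gamma-C/n.$$
We must show $\rho^2\lesssim\bar\gamma+1/n$. For $0\le\tau\le1$, consider the Hermitian form
$$\mathcal B(f,g)=\int f\bar g-\frac1{1+\tau^2}\int\nabla f\cdot\nabla\bar g.$$
Plancherel's theorem and (8) show that
$$\mathcal B(\psi_\tau,\psi_\tau)=0,\qquad|\mathcal B(\psi_\tau,g)|\lesssim\gamma_\tau^{1/2}\|g\|_{H^1},\qquad(1-i\tau)\mathcal B(\tilde\psi_\tau,g)=\int(r+i\tau w)\tilde\psi_\tau\bar g.$$

**Step 1: bounding $\gamma$.** Take $g=\psi_\tau$. Since $\mathcal B(\tilde\psi_\tau,\psi_\tau)=\mathcal B(\tilde\psi_\tau-\psi_\tau,\psi_\tau)$, Lemma A.2 gives
$$\big|\tilde{\mathbb E}[(r+i\tau w)z^{1-i\tau}]\big|\lesssim\rho\gamma_\tau^{1/2}.$$
By Lemma A.1, $|\tilde{\mathbb E}[wz^{1-i\tau}]|\le|\tilde{\mathbb E}w|+\sqrt2\,\tilde{\mathbb E}|w(z-1)|\lesssim\rho^2$. Since $r=2(1-z)$,
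$$\operatorname{Re}(rz^{1-i\tau})=rz+2z(z-1)\big(1-\cos(\tau\log z)\big)\ge rz-\tau^2(1-z)^2.$$
Indeed, the cosine term is nonnegative for $z\ge1$, and $z\log^2z\le(1-z)^2$ for $z<1$. Moreover,
$$\tilde{\mathbb E}[rz]=\int\psi\,(\Delta+1)\tilde\psi=\mathbb E\frac{2(1-|Y|^2)}{1+|Y|^2}=\mathbb E\frac{(1-|Y|^2)^2}{1+|Y|^2}\ge\gamma.$$
Therefore $\gamma\lesssim\rho\gamma_\tau^{1/2}+\tau\rho^2$. Averaging over $\tau\in[0,\tau_0]$ gives
$$\gamma\lesssim\rho\,(\bar\gamma/\tau_0)^{1/2}+\tau_0\rho^2\qquad(0<\tau_0\le1).\tag{15}$$

**Step 2: bounding $\theta$.** Take $g=\min(w,1)\tilde\psi_\tau$. We have $|\min(w,1)\tilde s|\le2|w|$ and $|\nabla\min(w,1)|\le3|h|$. So $\|g\|_{H^1}\lesssim\rho$ by Lemma A.1. By (6) and Lemma A.2,
$$\tau\tilde\theta\le\operatorname{Im}\big[(1-i\tau)\mathcal B(\tilde\psi_\tau,g)\big]\lesssim\rho\big(\gamma_\tau^{1/2}+\|\psi_\tau-\tilde\psi_\tau\|_{H^1}\big)\lesssim\rho\gamma_\tau^{1/2}+\gamma^{1/4}\rho^{3/2}.$$
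Average over $\tau\in[1/2,1]$ and use $\theta\lesssim\tilde\theta+\gamma$. Young's inequality gives $\theta\le\rho^2/2+C(\bar\gamma+\gamma)$, hence $\rho^2\lesssim\bar\gamma+\gamma+1/n$.

Insert (15), with $\tau_0$ a sufficiently small absolute constant, and absorb the terms containing $\rho$. This yields $\rho^2\lesssim\bar\gamma+1/n$. $\square$

### B.4 Proofs of Theorem 3.1(c) and Corollary 3.2

**Step 1: reduction to one family of tests.** Let $\delta_v$ be the function in (1) for $T_v$. Put $K=C\sqrt{\log(1/\rho)}$ and $\lambda_\pm=e^{\pm\mu K-\mu^2/2}$. Take $C$ large enough that $K\ge\max(1,\mu)$ and
$$\mathbb E(Z-K)_+\le\rho^2,\qquad \delta_0(\lambda_+)\le\rho^2,\qquad \delta_0(\lambda_-)-1+\lambda_-\le\rho^2.$$
For any testing problem, $\delta(\lambda)$ is nonnegative and nonincreasing, while $\delta(\lambda)-1+\lambda$ is nonnegative and nondecreasing. So (1) gives
$$\|T_v-G_\mu\|_\infty\le\rho^2+\sup_{\lambda_-\le\lambda\le\lambda_+}|\delta_v(\lambda)-\delta_0(\lambda)|.$$

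On this range, (2) gives $\delta_v-\delta_0\le e^{CK}\zeta(v)$. For the opposite inequality, use (2) with the test $1\{\tilde W>c\}$, where $\tilde W=-V\cdot\tilde s$. It suffices to prove that its loss $d(t)$ satisfies
$$\mathbb E_v\sup_{|c|\le K,\ 0\le t\le\mu}d(t)\le e^{CK}\rho^2.\tag{16}$$

**Step 2: a bound along lines.** Put $c'=c-t$ and $x_y=x+yV/2$. The integrand of $d(t)$ is either $0$ or $|W(x)-c'|$. In the latter case $W(x)-c'$ and $\tilde W(x_t)-c$ lie on opposite sides of zero, so
$$|W(x)-c'|\le|\tilde W(x_t)-t-W(x)|.\tag{17}$$
The region $|W|>2K$ contributes at most $4\mathbb E(|W|-K)_+\lesssim\zeta(v)+\rho^2$. The rest of $\Omega^c$ contributes $O(K\rho^2)$.

For the remaining points define $U=-V\cdot u$, $K'=(9+20\mu)K$, and
$$J=\big|\tfrac12V^ThV+1\big|+|\tilde W-U|+|W-U|1_\Omega,\qquad\Theta_a=J\,1\{|U-a|\le K'J\}.$$
Let $x\in\Omega$ satisfy (17) and $|W(x)|\le2K$. Put $\beta=|W(x)-c'|/(8K)\le1/2$. We may assume $\beta>0$.

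If $|W-\tilde W|(x)\ge\beta$, then $J(x)\ge\beta$ and $|U(x)-c'|\le9KJ(x)$. Hence $\beta\le\Theta_{c'}(x)$.

Otherwise, by (17), the function $g(y)=\tilde W(x_y)-y-\tilde W(x)$ reaches modulus $\beta$ at a first time $y_*\le t$. For almost every $x$ it is absolutely continuous, since $\tilde s\in H^1_{\rm loc}$, and $|g'(y)|\le J(x_y)$. On $[0,y_*]$ we have
$$|\tilde W(x_y)-y-c'|\le10K\beta.$$
Since $\frac d{dy}\log\tilde\psi^2(x_y)=-\tilde W(x_y)$, we also have $\tilde\psi^2(x)\le e^{CK}\tilde\psi^2(x_y)$ there. In the integral $\int_0^{y_*}J(x_y)dy\ge\beta$, the times with $J<\beta/(2\mu)$ contribute at most $\beta/2$. At all other times $J(x_y)=\Theta_{c'+y}(x_y)$. Thus
$$\beta\tilde\psi^2(x)\le2e^{CK}\int_0^\mu(\Theta_{c'+y}\tilde\psi^2)(x_y)\,dy.$$

Integrate both cases over $x$, using $\psi\le2\tilde\psi$ on $\Omega$. We obtain
$$d(t)\lesssim\zeta(v)+K\rho^2+e^{CK}\sup_a\tilde{\mathbb E}\Theta_a.\tag{18}$$

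**Step 3: weighted anticoncentration.** The function
$$H=|h|+|r|+|w|+|\tilde s-u|+|s-u|1_\Omega$$
does not depend on $v$, and $\tilde{\mathbb E}H^2\lesssim\rho^2$. Note that $V^ThV+2=(V^ThV-\operatorname{tr}h)+r-w$. The usual moment bounds for linear and traceless quadratic Gaussian forms pass to the sphere by conditioning on the direction. They give $(\mathbb E_vJ^m)^{1/m}\lesssim mH$ for $m\ge2$. With $m=2\log(1/\rho)$ and $\Lambda=Cm$, Markov's inequality yields $\mathbb E_v\tilde{\mathbb E}[J1_{J>\Lambda H}]\lesssim\rho^2$. Also,
$$\Theta_a\le J1_{J>\Lambda H}+\Lambda H\,1\{|U-a|\le K'\Lambda H\}.$$

Esseen's concentration inequality [P75] states that, for a finite measure on $\mathbb R$, every interval of length $2\ell$ has mass at most $C\ell$ times the integral over $[-1/\ell,1/\ell]$ of the modulus of its Fourier transform. For a weight $\omega\ge0$ independent of $v$, (3) and Lemma A.3(i) give
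$$\mathbb E_v\big|\tilde{\mathbb E}[\omega e^{itU}]\big|\lesssim e^{-t^2/2}\tilde{\mathbb E}\omega+\rho(\tilde{\mathbb E}\omega^2)^{1/2}.$$
Consequently
$$\mathbb E_v\sup_a\tilde{\mathbb E}\big[\omega1_{|U-a|\le\ell}\big]\lesssim\ell\,\tilde{\mathbb E}\omega+\rho(\tilde{\mathbb E}\omega^2)^{1/2}.$$

Apply this with $\omega=H1\{2^{-j-1}<H\le2^{-j}\}$ and $\ell=K'\Lambda2^{-j}$. Each of the $O(\Lambda)$ levels with $\rho^2\le2^{-j}\le1$ contributes $O(K\Lambda\rho^2)$. The regions $H\le\rho^2$ and $H>1$ contribute only $O(\rho^2)$ to $\tilde{\mathbb E}H$. Hence
$$\mathbb E_v\sup_a\tilde{\mathbb E}\Theta_a\lesssim K\Lambda^3\rho^2.$$
Together with (18), this proves (16), and so part (c). $\square$

*Proof of Corollary 3.2.* The noise $\mathcal I^{1/2}X$ has identity Fisher information. A difference of length at most $1$ corresponds to a shift of length $\mu'\le\mu$. Apply (2) to this shift, and use the fact that the Gaussian function $\delta_0(\lambda)$ increases with the shift. The function $\delta$ of the shorter shift is then at most $\delta_0+\mu\lambda_+\zeta(v)$ for $\lambda\le\lambda_+$. By monotonicity, it is at most $\rho^2+\mu\lambda_+\zeta(v)$ for larger $\lambda$.

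By (1), the ROC function is at least $G_\mu-\mu\lambda_+\zeta(v)-\rho^2$, simultaneously for all $\mu'\le\mu$. Apply Markov's inequality to $\mu\lambda_+\zeta(v)+\rho^2+\|T_v-G_\mu\|_\infty$. $\square$

## C Proofs of Lemmas 3.3–3.5

*Proof of Lemma 3.3.* Both $S$ and $\Xi$ have i.i.d. coordinates. Let $\bar A$ be the average of $n\ge2$ independent copies of a variable $A\ge0$ with mean $1$. Put
$$\ell_n=n\,\mathbb E[e^{-A/n}-1+A/n]\asymp\mathbb E[A\min(1,A/n)].$$
Then $\ell_n\le1$, and Jensen's inequality gives $\ell_n\gtrsim1/n$. Moreover,
$$\mathbb Ee^{-\bar A}=\Big(1-\frac{1-\ell_n}n\Big)^n=e^{-1+\ell_n}+O(1/n).$$
By (4), $\mathbb E(\bar A^{1/2}-1)^2+1/n\asymp\ell_n$. Take $A=S_1^2$ and $A=\Xi_1^2$. The case $n=1$ is trivial. $\square$

*Proof of Lemma 3.4.* Constants may depend on $p$ and $\alpha$, and $n$ is large. The Fisher information is scalar by sign and permutation symmetry.

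**Step 1: $\alpha=p$.** The coordinates are i.i.d., so Lemma 3.3 applies. For $p<2$, the Fourier transform of $e^{-|x|^p/2}$ is a multiple of a symmetric stable density. It is therefore asymptotic to $c_p|\xi|^{-1-p}$ with $c_p>0$ [BG60]. So the $\Xi$ term has order
$$\frac1n+\frac1n\int_1^{\sqrt n}\xi^{2-2p}d\xi+\int_{\sqrt n}^\infty\xi^{-2p}d\xi,$$
which is the claimed rate. For $p\ge2$ the root density lies in $H^2$, so $\mathbb E\Xi_1^4<\infty$ and the term has order $1/n$.

The variable $|S_1|$ is a multiple of $|X_1|^{p-1}$. For $p\ge1$ its fourth moment is finite. For $1/2<p<1$ the score term is at most a constant times
$$\int_0^{n^{-1/2}}x^{2p-2}dx+\frac1n\int_{n^{-1/2}}^1x^{4p-4}dx+\frac1n\lesssim n^{1/2-p}.$$

**Step 2: $\theta$ for other $\alpha$.** Write $\mathcal N=\|\cdot\|_p$. Before normalization, $X=RU$ with $R=\mathcal N(X)$. Here $R^\alpha$ has the Gamma law of shape $n/\alpha$, and $U$ is independent of $R$, with a law not depending on $\alpha$. For each fixed real $k$,
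$$\mathbb ER^k=\frac{\Gamma((n+k)/\alpha)}{\Gamma(n/\alpha)}=(n/\alpha)^{k/\alpha}(1+O(1/n)).$$
Since $|S|=\alpha R^{\alpha-1}|\nabla\mathcal N(U)|$,
$$1-\frac\theta2=\frac{\mathbb E|S|}{(\mathbb E|S|^2)^{1/2}}=\frac{\mathbb E|\nabla\mathcal N(U)|}{(\mathbb E|\nabla\mathcal N(U)|^2)^{1/2}}+O(1/n).$$
So changing $\alpha$ changes $\theta$ by $O(1/n)$.

**Step 3: $\gamma$ for other $\alpha$.** Fix exponents $\alpha_1<\alpha_2$. In this step $\psi_1,\psi_2$ denote their root densities, dilated so that $\|\nabla\psi_j\|=1$, and $Y_j,\gamma_j$ denote the corresponding $Y,\gamma$. The dilation factor is
$$\ell\,(n/\alpha_j)^{-1/\alpha_j}(1+O(1/n)),\qquad\ell=\tfrac n2\big(\mathbb E|\nabla\mathcal N(U)|^2\big)^{1/2}.$$
Put $m_j(k)=\int\mathcal N^{k-n/2}\psi_j$. Polar integration and Stirling's formula give
$$\int\mathcal N^k\psi_j^2=\ell^k(1+O(1/n)),\qquad\frac{m_j(k)}{m_j(0)}=\ell^k(1+O(1/n)),\tag{19}$$
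$$m_j(0)^2=\frac{n\operatorname{vol}\{\mathcal N\le1\}}{\alpha_j}\cdot\frac{2^{n/\alpha_j}\,\Gamma\big(\frac n{2\alpha_j}\big)^2}{\Gamma\big(\frac n{\alpha_j}\big)}\asymp\sqrt n\operatorname{vol}\{\mathcal N\le1\}.$$

The function $y\mapsto e^{-cy^{\alpha_1/\alpha_2}}$ is completely monotone, so by Bernstein's theorem it is a positive mixture of exponentials. Hence there are positive random variables $A,B$ and a constant $M$ such that
$$\psi_1^2(x)=\mathbb E\big[A^{-n}\psi_2^2(x/A)\big],\qquad\psi_1(x)=M\,\mathbb E\big[B^{-n/2}\psi_2(x/B)\big].$$
Integrate these identities against $\mathcal N^k$ and $\mathcal N^{k-n/2}$ respectively. We find $M=m_1(0)/m_2(0)\asymp1$, and by (19) both $\mathbb EA^k$ and $\mathbb EB^k$ equal $1+O(1/n)$.

The second mixture and Minkowski's inequality give
$$\gamma_1^{1/2}\le M\big(\gamma_2^{1/2}+\mathbb E|B^{-1}-1|\big)\lesssim\gamma_2^{1/2}+n^{-1/2}.$$
For the converse, note that $\mathbb Ee^{-|Y|^2}=\mathbb E\int\psi(x)\psi(x+\sqrt2g)\,dx$ for a standard Gaussian vector $g$. This is a concave functional of the density $\psi^2$. The first mixture and Jensen's inequality therefore give
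$$\mathbb Ee^{-|Y_1|^2}\ge\mathbb Ee^{-|Y_2|^2/A^2}\ge\mathbb Ee^{-|Y_2|^2\,\mathbb EA^{-2}}\ge\mathbb Ee^{-|Y_2|^2}-O(1/n).$$
By (4), $\gamma_2\lesssim\gamma_1+1/n$. So the order of $\rho^2$ does not depend on $\alpha$. $\square$

*Proof of Lemma 3.5.* We use the original normalization, in which $\mathbb E\nabla^2\varphi=I_n$ and hence $a\le1\le b$. Since $4\Delta\psi/\psi=|\nabla\varphi|^2-2\Delta\varphi$, Plancherel's theorem gives
$$n^2\rho^2\le n+\operatorname{Var}|\nabla\varphi|^2+\operatorname{Var}\big(|\nabla\varphi|^2-2\Delta\varphi\big).$$
The Poincaré inequality $\operatorname{Var}g\le a^{-1}\mathbb E|\nabla g|^2$ gives $\operatorname{Var}|\nabla\varphi|^2\le4b^2n/a$.

For $\Delta\varphi$ we use duality, as in the $L^2$ method of [K09]. Let $\mathcal L=\Delta-\nabla\varphi\cdot\nabla$. For $g\in C_c^\infty$, two integrations by parts yield
$$\mathbb E[\Delta\varphi\,\mathcal Lg]=\mathbb E\langle\nabla^2\varphi,\nabla^2g\rangle-\mathbb E[\nabla\varphi^T\nabla^2\varphi\,\nabla g].$$
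Bochner's formula gives $\mathbb E(\mathcal Lg)^2\ge\mathbb E|\nabla^2g|^2+a\,\mathbb E|\nabla g|^2$. Hence
$$\big|\mathbb E[\Delta\varphi\,\mathcal Lg]\big|^2\le b^2n(1+1/a)\,\mathbb E(\mathcal Lg)^2.$$
The functions $\mathcal Lg$ with $g\in C_c^\infty$ are dense among the mean-zero functions in $L^2(e^{-\varphi})$ [CFM04]. So $\operatorname{Var}\Delta\varphi\le2b^2n/a$, which completes the proof. $\square$
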